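\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\supp}{\operatorname{supp}}

\title{Global initial condition recovery in nonlinear damped viscous photoacoustic tomography using a single point detector and the optimal observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Photoacoustic tomography (PAT) seeks the initial pressure of an acoustic wave from recordings on the boundary of a body. We study this problem for the Westervelt equation with variable sound speed, a memory term of principal order, and space-time dependent damping and nonlinearity. For almost every nonlinearity coefficient, we prove that two sufficiently smooth initial pressures produce the same data if and only if they agree at every point from which sound reaches a detector during the observation. Once the observation time exceeds the largest travel time to the detectors, the initial pressure is globally unique and depends H\"older continuously on the data, under a priori bounds. One point detector suffices. The pressures need not be small or close to each other, and no convexity or non-trapping condition is imposed. The proof combines first arrival times, Gaussian beams and a metric entropy estimate. For every nonlinearity coefficient and full boundary data, we also prove global uniqueness and Lipschitz stability when one of the two solutions satisfies a pseudoconvexity condition.
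\end{abstract}

\section{Introduction}\label{sec:intro}

Photoacoustic tomography (PAT) uses ultrasound to image the optical absorption of tissue. A laser pulse heats the tissue and creates a pressure rise $f$, and detectors on the boundary record the resulting wave. The acoustic inverse problem is to recover $f$ from these recordings.

For the linear lossless wave equation with a smooth sound speed, the answer is due to Stefanov and Uhlmann \cite{SU}. Uniqueness is governed by the travel time to the detectors, whereas stability requires that every singularity of $f$ reach them. Attenuation makes the problem harder. Local damping is treated in \cite{Homan,MDR}. Acosta and Palacios \cite{AP} prove uniqueness in sharp time with a lower order memory term, under a convex foliation condition. Palacios and Rodr\'iguez \cite{PR} use such a condition for the Moore--Gibson--Thompson equation. For memory of principal order, Carleman estimates give Lipschitz stability under pseudoconvexity assumptions \cite{CLY,LSY}. All these models are linear.

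We consider the nonlinear damped viscous wave (NDVW) equation
\begin{equation}\label{eq:main}
\begin{aligned}
&u_{tt}-c^2(x)\Delta u-d(x,t)\,\M*\Delta u_t=\eta(x,t)(u^2)_{tt}\quad\text{in }Q=\R^n\times(0,T),\\
&u(x,0)=f(x),\qquad u_t(x,0)=0,
\end{aligned}
\end{equation}
where $1\le n\le3$ and $(\M*z)(t)=\int_0^t\M(t-t')z(t')\,dt'$. The coefficients are known, and $f$ is supported in the closure of a bounded smooth domain $\Omega$. The detectors occupy a nonempty closed set $\Gamma\subset\partial\Omega$, and the data are $u|_{\Gamma\times[0,T]}$.

This model for PAT was proposed by Gupta, Dey, Tala and Roy \cite{GDTR}, and its numerical inversion is developed further in \cite{GDTWR}. The uniqueness result \cite[Theorem 5]{GDTR} is local: for $\Gamma=\partial\Omega$, two initial pressures near a reference $f_0$ that have the same data coincide. It is deduced from an observability inequality for which the authors refer to \cite{Claret}. That reference concerns a one-dimensional wave equation with a potential and does not cover \eqref{eq:main}. A further hypothesis is in fact needed, because local uniqueness from data on $[0,T]$ fails for small $T$ (Remark~\ref{rem:sharp}). We use no result of \cite{GDTR}. For other nonlinear wave equations, initial data have been recovered in semilinear problems under the geometric conditions of the Carleman method \cite{LLL,NK}, and in one-dimensional quasilinear problems with small data \cite{GW}. The obstacle for large solutions of \eqref{eq:main} is that the wave speed depends on time and on the unknown. It may trap rays, and the sharp unique continuation theorem used in \cite{SU} does not apply to it.

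Our main contribution, Theorem~\ref{th:main}, describes exactly what the data determine when $\eta$ is generic. Let $V(f)$ be the set of points from which a signal, travelling at the wave speed of the solution with initial value $f$, can reach $\Gamma$ before time $T$. For arbitrary smooth $c,d,\M$ and almost every $\eta$ of class $C^k$, all sufficiently smooth solutions satisfy
\[
u_1=u_2\ \text{ on }\Gamma\times[0,T]\quad\Longleftrightarrow\quad f_1=f_2\ \text{ on }V(f_1).
\]
When $\overline\Omega\subset V(f_1)$, the recovery is H\"older stable under a priori bounds. Thus uniqueness becomes global, the whole boundary can be replaced by one point, the time is optimal, and no observability or geometric hypothesis remains. For a single detector, some restriction on the coefficients is unavoidable because of symmetric media.

Our second contribution, Theorem~\ref{th:all}, applies to every $\eta$, including constants. With $\Gamma=\partial\Omega$, a solution that satisfies a pseudoconvexity condition is determined among all regular solutions, however large, with Lipschitz stability.

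The main proof uses the nonlinearity in place of unique continuation. Different pressures have different wave speeds, so a small inhomogeneity of $\eta$ produces echoes that reach the detector at different times. We construct so many independent echoes that the probability of their all cancelling is smaller than the reciprocal of the number of smooth pairs $(f_1,f_2)$, counted at the relevant accuracy. Encoding by random scatterers has been used experimentally in single detector PAT \cite{DB}. Balancing a small probability against a covering number is the method of the embedding theorems \cite{SYC,HK,NV}. These results, like the recent theorem on random measurements in \cite{APSS}, concern finite-dimensional sets of unknowns. Earliest arrival times are used to determine Lorentzian metrics in \cite{KLU}. The proof of Theorem~\ref{th:all} adapts the Bukhgeim--Klibanov method \cite{BK}, as applied to memory equations in \cite{CLY,LSY}.

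Section~\ref{sec:forward} treats the forward problem. Section~\ref{sec:inverse} contains the main theorem and its proof, and Section~\ref{sec:all} deals with arbitrary $\eta$. A concluding section records the limitations of the results.

\section{Analysis of the forward model}\label{sec:forward}

We fix a sufficiently large absolute integer $s\ge20$. Its size is dictated only by the finitely many differentiations in Lemma~\ref{lem:beam}. Our assumptions are
\begin{equation}\label{eq:ass}
\begin{aligned}
&c\in C_b^\infty(\R^n),\quad \inf c>0,\qquad d\in C_b^\infty(\overline Q),\quad d\ge0,\\
&\M\in C^\infty([0,T]),\quad \M(0)\ge0,\qquad \eta\in C_b^s(\overline Q),
\end{aligned}
\end{equation}
where the subscript $b$ means that the derivatives in question are bounded. We use the spaces
\[
X^r=\bigcap_{j=0}^rC^j([0,T];H^{r-j}(\R^n)),\qquad H^{r+1}(Q)\subset X^r\subset H^r(Q),\qquad X^2\subset C_b(\overline Q).
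\]
A \emph{regular solution} of \eqref{eq:main} is a real solution $u\in H^s(Q)$ with $\inf(1-2\eta u)>0$. We write
\[
Az=c^2\Delta z+d\,\M*\Delta z_t,\qquad a=c^2+\M(0)d,\qquad \rho=1-2\eta u,\qquad v=\sqrt{a/\rho},
\]
and call $v$ the \emph{speed} of $u$.

Let $v$ be any Lipschitz speed with positive upper and lower bounds, extended by $v(x,T)$ for $t>T$. A Lipschitz path $\gamma$ is \emph{causal} if $|\dot\gamma(t)|\le v(\gamma(t),t)$. The \emph{arrival time} is
\[
\tau(x,t)=\min\{t'\ge t:\ \gamma(t)=x\text{ and }\gamma(t')\in\Gamma\text{ for some causal }\gamma\}.
\]
The minimum is attained by the Arzel\`a--Ascoli theorem. For $x$ in a bounded set, optimal paths have bounded length. The fastest traversal of a curve $x(\ell)$, parametrized by arclength, solves $dt/d\ell=1/v(x(\ell),t)$. Gr\"onwall's inequality for this equation, together with concatenation of paths, gives on bounded sets
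\begin{equation}\label{eq:tau}
C^{-1}(t'-t)\le\tau(x,t')-\tau(x,t)\le C(t'-t)\quad(t\le t'),\qquad |\tau(x,t)-\tau(x',t)|\le C|x-x'|.
\end{equation}
It also shows that $\tau$ converges locally uniformly when $v$ does so with uniform bounds. The function $\tau$ is constant along optimal paths and nondecreasing along all causal paths. Hence
\begin{equation}\label{eq:eik}
\tau_t\ge v|\nabla\tau|\quad\text{almost everywhere.}
\end{equation}
For solutions $u_j$ we denote the associated objects by $f_j,\rho_j,v_j,\tau_j$.

\begin{thm}\label{th:forward}
Assume \eqref{eq:ass}.
\begin{enumerate}[(a)]
\item Each $f$ has at most one regular solution. If $u_1,u_2$ are regular solutions, $0<t_1\le T$, and $f_1=f_2$ on $\{\tau_1(\cdot,0)<t_1\}$, then $u_1=u_2$ on $\{\tau_1<t_1\}$.
\item Let $f_0$ have a regular solution $u_0\in X^{s+2}$, for instance $f_0=0$. Then $f_0+h$ has a regular solution whenever $\|h\|_{H^{s+1}}$ is small enough.
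\end{enumerate}
\end{thm}

The proof rests on the linear problem
\begin{equation}\label{eq:lin}
\rho z_{tt}-Az+q_1z_t+q_0z=F,\qquad z(\cdot,0)=h,\quad z_t(\cdot,0)=0.
\end{equation}

\begin{thm}\label{th:lin}
Let $l\ge4$ and $2\le r\le l$. Let $\rho,q_0,q_1\in C_b^{l-1}(\overline Q)+X^{l-1}$ with $\inf\rho>0$.
\begin{enumerate}[(a)]
\item For $h\in H^r(\R^n)$ and $F\in H^{r-1}(Q)$, problem \eqref{eq:lin} has a unique solution $z\in X^r$, and
\[
\|z\|_{X^r}\le C\big(\|h\|_{H^r}+\|F\|_{H^{r-1}(Q)}\big).
\]
The constant depends on $\rho,q_0,q_1$ only through their norms and $\inf\rho$.
\item Let $\tau$ be the arrival time for $v=\sqrt{a/\rho}$, and let $0<t_1\le T$. If $h=0$ on $\{\tau(\cdot,0)<t_1\}$ and $F=0$ on $\{\tau<t_1\}$, then $z=0$ on $\{\tau<t_1\}$. In particular $z=0$ on $\Gamma\times[0,t_1]$.
\end{enumerate}
\end{thm}

\begin{proof}
We remove the memory from the principal part by a Volterra substitution, in the spirit of MacCamy \cite{MacCamy}. Put
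\[
Z=c^2z+d\,\M*z_t,\qquad U=Z-c^2h=a(z-h)+d\,\M'*(z-h).
\]
The last relation is a Volterra equation of the second kind. Its solution is
\begin{equation}\label{eq:volt}
z-h=U/a+\int_0^t\mathcal K(x,t,t')U(x,t')\,dt',\qquad \mathcal K\in C_b^\infty.
\end{equation}
After an integration by parts in the convolutions, $Z_{tt}-az_{tt}$ and $\Delta Z-Az$ involve at most first derivatives of $z$ and $h$. Therefore \eqref{eq:lin} is equivalent to
\begin{equation}\label{eq:Z}
PZ:=v^{-2}Z_{tt}-\Delta Z=F+\mathcal BU+\beta_0h+\beta_1\cdot\nabla h,\qquad Z(\cdot,0)=c^2h,\quad Z_t(\cdot,0)=0.
\end{equation}
Here $\mathcal BU$ is a linear combination of $U$, $U_t$, $\nabla U$, and Volterra integrals of $U$ and $\nabla U$ with smooth kernels. Its coefficients, as well as $\beta_0$ and $\beta_1$, lie in $C_b^{l-1}+X^{l-1}$.

By the classical linear theory (see \cite{HKM}), the Cauchy problem for $PZ=G$ is uniquely solvable, and $E_r(t)=\|Z(t)\|_{H^r}+\|Z_t(t)\|_{H^{r-1}}$ satisfies
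\[
E_r(t)\le C\Big(E_r(0)+\int_0^t\|G(t')\|_{H^{r-1}}\,dt'\Big).
\]
We also have $\|\mathcal BU(t)\|_{H^{r-1}}\le C(\|h\|_{H^r}+\sup_{t'\le t}E_r(t'))$. Picard iteration and Gr\"onwall's inequality give existence, uniqueness and the bound on $E_r$ for \eqref{eq:Z}. Higher time derivatives are estimated from the equation. This proves (a).

For (b), let $e=\frac12(v^{-2}Z_t^2+|\nabla Z|^2+Z^2)$. The set $\{\tau<t_1\}$ is preserved when $t$ decreases, so $U=Z$ on it. There \eqref{eq:Z} gives
\[
e_t-\operatorname{div}(Z_t\nabla Z)\le C\Big(e+\int_0^te\,dt'\Big),\qquad |Z_t\nabla Z|\le ve.
\]
The weight $\chi=(t_1-\tau)_+$ is Lipschitz with bounded support, and $\chi_t+v|\nabla\chi|\le0$ by \eqref{eq:eik}. Consequently $I(t)=\int\chi e\,dx$ satisfies $I'\le C(I+\int_0^tI)$ and $I(0)=0$. Thus $Z=0$ on $\{\tau<t_1\}$, and $z=0$ there by \eqref{eq:volt}. The last assertion follows by continuity, since $\tau(y,t)=t$ for $y\in\Gamma$.
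\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:forward}]
Let $u$ and $u^*$ be regular solutions for $(\eta,f)$ and $(\eta^*,f^*)$. Their difference $z=u-u^*$ solves
\begin{equation}\label{eq:diff}
(1-2\eta^*u^*)z_{tt}-Az-2\eta^*(u_t+u_t^*)z_t-2\eta^*u_{tt}z=(\eta-\eta^*)(u^2)_{tt}.
\end{equation}
The principal part involves only $u^*$. Taking $\eta=\eta^*$ and $u^*=u_1$, we obtain (a) from Theorem~\ref{th:lin}.

For (b), given $\tilde z$ with $\|\tilde z\|_{X^{s+1}}\le R$, let $z=\Phi(\tilde z)$ solve
\[
(1-2\eta(u_0+\tilde z))z_{tt}-Az-4\eta u_{0,t}z_t-2\eta u_{0,tt}z=2\eta\tilde z_t^2
\]
with initial data $(h,0)$. For small $R$ the leading coefficient has a uniform positive lower bound, and $\|z\|_{X^{s+1}}\le C(\|h\|_{H^{s+1}}+R^2)$. This is at most $R$ if first $R$ and then $h$ are taken small. The difference of two images $z_1,z_2$ solves an equation of the same type, with zero data and source
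\[
2\eta(\tilde z_1-\tilde z_2)z_{2,tt}+2\eta(\tilde z_{1,t}^2-\tilde z_{2,t}^2).
\]
Hence $\|z_1-z_2\|_{X^s}\le CR\|\tilde z_1-\tilde z_2\|_{X^s}$. For small $R$ the iterates of $\Phi$ converge in $X^s$ to some $z$, and $u_0+z$ is a regular solution.
\end{proof}

For a regular solution $u$, define
\[
\mathcal L_uz=z_{tt}-Az-2\eta(uz)_{tt},\qquad b_u=(u^2)_{tt}.
\]
Let $S_uF$ solve $\mathcal L_uz=F$ with zero initial data. By Theorem~\ref{th:lin},
\begin{equation}\label{eq:S}
\|S_uF\|_{L^\infty(Q)}\le C\|F\|_{H^1(Q)}.
\end{equation}

\begin{thm}[Stability]\label{th:stab}
Let $u,u^*$ be regular solutions for $(\eta,f)$ and $(\eta^*,f^*)$, and let $\theta=\eta-\eta^*$. Then
\[
\|u-u^*-S_{u^*}(b_{u^*}\theta)\|_{L^\infty(Q)}\le C\big(\|f-f^*\|_{H^4}+\|\theta\|_{C^3}^2\big).
\]
The constant is uniform when $u,u^*$ are bounded in $H^s(Q)$, $\eta,\eta^*$ are bounded in $C_b^s$, and $1-2\eta^*u^*$ is bounded away from zero.
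\end{thm}

\begin{proof}
By \eqref{eq:diff} and Theorem~\ref{th:lin}, $z=u-u^*$ satisfies $\|z\|_{X^4}\le C(\|f-f^*\|_{H^4}+\|\theta\|_{C^3})$. Moreover,
\[
\mathcal L_{u^*}z-b_{u^*}\theta=\theta\big((u+u^*)z\big)_{tt}+\eta^*(z^2)_{tt}.
\]
Since $H^4(Q)$ is an algebra, the right-hand side has $H^1(Q)$ norm at most $C(\|\theta\|_{C^1}\|z\|_{X^4}+\|z\|_{X^4}^2)$. Apply Theorem~\ref{th:lin}(a) with $r=2$, and use the boundedness of $\|f-f^*\|_{H^4}$.
\end{proof}

\section{Theory of the inverse problem for generic nonlinearity}\label{sec:inverse}

Fix $c,d,\M$ as in \eqref{eq:ass}, a time $T>0$, a nonempty closed set $\Gamma\subset\partial\Omega$, and an integer $k\ge s$. Let
\[
\mathcal E^k=\{\eta\in C_b^k(\overline Q):\ \eta(\cdot,0)>0\text{ on }\overline\Omega\}.
\]
Given an integer $m\ge s$, we call $f$ \emph{admissible} for $\eta$ if $f\in H^m(\R^n)$, $\supp f\subset\overline\Omega$, and \eqref{eq:main} has a regular solution $u$. For such $f$ we define the forward map, the visible set and the largest travel time by
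\[
\W_\eta(f)=u|_{\Gamma\times[0,T]},\qquad V(f)=\{x\in\R^n:\tau(x,0)<T\},\qquad T_\Gamma(f)=\max_{\overline\Omega}\tau(\cdot,0).
\]
The supremum norm on $\Gamma\times[0,T]$ is denoted by $\|\cdot\|_\Gamma$. For $N\in\mathbb N$, let $\mathcal A_N$ be the set of pairs $(\eta,f)$, with $f$ admissible for $\eta$, such that
\[
\|\eta\|_{C^k},\ \|f\|_{H^m},\ \|u\|_{H^s(Q)}\le N,\qquad \rho\ge1/N,\qquad \eta(\cdot,0)\ge1/N\text{ on }\overline\Omega.
\]
Every admissible pair with $\eta\in\mathcal E^k$ belongs to some $\mathcal A_N$.

We next specify the meaning of ``almost every $\eta$''. Take any $\eta_0\in\mathcal E^k$ and any $\zeta\in C_c^\infty(\R^{n+1})$ equal to $1$ near $\overline\Omega\times\{0\}$. Choose $L$ with $\supp\zeta\subset(-\pi L,\pi L)^{n+1}$. The functions
\[
e_\nu(x,t)=\cos\frac{\nu\cdot(x,t)}L+\sin\frac{\nu\cdot(x,t)}L,\qquad \nu\in\mathbb Z^{n+1},
\]
form an orthogonal basis of $L^2$ on this cube. With $|\nu|$ the maximum norm, set
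\begin{equation}\label{eq:random}
\eta_\omega=\eta_0+\zeta\sum_\nu\omega_\nu e_\nu,\qquad |\omega_\nu|\le\varepsilon_0(1+|\nu|)^{-k-5},
\end{equation}
where the $\omega_\nu$ are independent and uniformly distributed on these intervals. The series converges in $C^k$. The number $\varepsilon_0>0$ is any number so small that every $\eta_\omega$ lies in $\mathcal E^k$. The perturbation can thus be arbitrarily weak and confined to an arbitrarily short initial time interval.

\begin{thm}\label{th:main}
There are an integer $m$ and an exponent $\vartheta>0$, depending only on $k$, such that $\eta=\eta_\omega$ almost surely has the following properties.
\begin{enumerate}[(a)]
\item For all admissible $f_1,f_2$,
\[
\W_\eta(f_1)=\W_\eta(f_2)\quad\Longleftrightarrow\quad f_1=f_2\text{ on }V(f_1).
\]
In particular, if $T>T_\Gamma(f_1)$, the data determine $f_1$ among all admissible initial pressures.
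\item For every $N$ there is a constant $C$ such that
\[
\|f_1-f_2\|_{H^1(\Omega)}\le C\,\|\W_\eta(f_1)-\W_\eta(f_2)\|_\Gamma^{\vartheta}
\]
whenever $(\eta,f_1),(\eta,f_2)\in\mathcal A_N$ and $T_\Gamma(f_1)\le T-1/N$.
\end{enumerate}
Moreover, (a) holds for every $\eta$ in a dense $G_\delta$ subset of $\mathcal E^k$.
\end{thm}

The exceptional set of coefficients does not depend on $f_1$ or $f_2$. We prepare the proof with three lemmas and a proposition. Implicit constants in $\lesssim$, and the thresholds meant by ``small'' and ``large'', may depend on $N$ and on the fixed data. They are uniform over $\mathcal A_N$. The exponents $K_0$ and $K$ below are absolute.

The first lemma produces a source of polynomial size that is heard exactly at the arrival time. Balls $B(p,r)$ are space-time balls.

\begin{lem}\label{lem:beam}
Let $(\eta,f)\in\mathcal A_N$, let $r$ be small, and let $B(p,r)\subset\Omega\times(0,T)$ with $\tau(p)<T$. There are $y\in\Gamma$ and a real function $F$ supported in $B(p,r)$ such that
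\[
\|F\|_{H^2}\le r^{-75},\qquad |S_uF(y,\tau(p))|\ge2.
\]
\end{lem}

\begin{proof}
Write $p=(x_p,t_p)$ and take an optimal path from $p$ to some $y\in\Gamma$. It is time optimal for the control system $\dot x=v(x,t)\mathbf e$, $|\mathbf e|\le1$. By Pontryagin's maximum principle \cite{PBGM}, it is the projection of a solution of
\[
\dot x=v\,\xi/|\xi|,\qquad \dot\xi=-|\xi|\nabla v,\qquad |\xi(t_p)|=1.
\]
Extend this solution to $[0,T]$ and put $\varrho=|x-x(t)|$. We construct a Gaussian beam along it, following \cite{Ralston}.

There is a complex phase $\phi$, polynomial of degree $7$ in $x-x(t)$, such that
\[
\phi(x(t),t)=0,\qquad \nabla\phi(x(t),t)=\xi(t),\qquad \phi_t+v(\nabla\phi\cdot\nabla\phi)^{1/2}=O(\varrho^8).
\]
Indeed, its Hessian $H(t)$ solves a Riccati equation with $H(t_p)=iI$, and the higher Taylor coefficients solve linear differential equations. We have $H=H_2H_1^{-1}$, where $(H_1,H_2)$ solves the linearized Hamiltonian system with initial value $(I,iI)$. This system conserves the identity $\operatorname{Im}(H_2w\cdot\overline{H_1w})=|w|^2$ for $w\in\mathbb C^n$. It follows that $H$ and $(\operatorname{Im}H)^{-1}$ are uniformly bounded. So, in a tube of fixed radius,
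\[
\operatorname{Im}\phi\gtrsim\varrho^2,\qquad |\phi_t|\gtrsim1.
\]

Let $\alpha$ be supported in this tube and in $\{t\ge t_p\}$. On functions that vanish at $t=0$, we have $A=a\Delta+d\,\M'*\Delta$. Integrate by parts four times in the convolution, using $e^{i\lambda\phi}=(i\lambda\phi_t)^{-1}\partial_te^{i\lambda\phi}$. For $\lambda\ge1$ this gives
\begin{equation}\label{eq:wkb}
\mathcal L_u(e^{i\lambda\phi}\alpha)=e^{i\lambda\phi}\sum_{j=0}^6\lambda^{2-j}P_j\alpha+R,\qquad \|R\|_{H^1(Q)}\lesssim\lambda^{-1}\|\alpha\|_{C^7}.
\end{equation}
The $P_j$ are differential operators of order at most $5$, independent of $\lambda$. The first is multiplication by $P_0=a\nabla\phi\cdot\nabla\phi-\rho\phi_t^2=O(\varrho^8)$, and
\[
P_1=2i(\rho\phi_t\partial_t-a\nabla\phi\cdot\nabla)+\text{a term of order zero}.
\]
On the ray, the vector field in $P_1$ is a nonvanishing multiple of $\partial_t+\dot x\cdot\nabla$. Solving linear differential equations for Taylor coefficients, we obtain $\alpha_0,\alpha_1,\alpha_2$, with uniformly bounded $C^7$ norms, such that
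\[
\sum_{l=0}^jP_{1+j-l}\alpha_l=O(\varrho^{6-2j})\quad(j=0,1,2),\qquad (\alpha_0,\alpha_1,\alpha_2)(y,\tau(p))=(1,0,0).
\]

Take $\alpha=\chi(\alpha_0+\lambda^{-1}\alpha_1+\lambda^{-2}\alpha_2)$. Here $\chi$ is supported in $\{\varrho\le r^2,\ t\ge t_p\}$, equals $1$ on $\{\varrho\le r^2/2,\ t\ge t_p+r^2\}$, and has derivatives of order $j$ of size $O(r^{-2j})$. Let $G$ be the first term on the right of \eqref{eq:wkb}. For $t\ge t_p+r^2$ and $\varrho\le r^2/2$,
\[
|G|\lesssim e^{-\lambda\varrho^2/C}\sum_{j=0}^4\lambda^{2-j}\varrho^{8-2j}\lesssim\lambda^{-2},\qquad |\nabla_{x,t}G|\lesssim\lambda^{-1}.
\]
For $\varrho\ge r^2/2$ we have $|e^{i\lambda\phi}|\le e^{-\lambda r^4/C}$.

Set $F_0=\chi_1(t)G$, where $\chi_1$ is a cutoff at the same scale, equal to $1$ for $t\le t_p+r^2$ and to $0$ for $t\ge t_p+2r^2$. Then $\supp F_0\subset B(p,r)$. With $\lambda=r^{-15}$,
\[
\|F_0\|_{H^2}\lesssim\lambda^4r^{-14}=r^{-74},\qquad
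\|\mathcal L_u(e^{i\lambda\phi}\alpha)-F_0\|_{H^1(Q)}\lesssim r^{-14}\big(\lambda^{-1}+\lambda^3e^{-\lambda r^4/C}\big)\lesssim r.
\]
Since $|y-x_p|\ge r$, we have $\tau(p)>t_p+r^2$, so $e^{i\lambda\phi}\alpha=1$ at $(y,\tau(p))$. By \eqref{eq:S}, $S_uF_0(y,\tau(p))=1+O(r)$. The function $F=4\operatorname{Re}F_0$ has the required properties.
\end{proof}

By causality, sources placed one after another cannot cancel.

\begin{lem}\label{lem:train}
Let $(\eta,f)\in\mathcal A_N$, let $J$ be a large integer, and let $B\subset\Omega\times(0,T)$ be a ball of radius $r\le1/J$ with $\sup_B\tau<T$. There are real $F_1,\dots,F_J$ supported in $B$, with $\|F_i\|_{H^2}\le r^{-K_0}$, such that for every nonzero $\sigma\in\{-1,0,1\}^J$
\[
\Big|S_u\sum_i\sigma_iF_i\Big|\ge2\quad\text{at some point of }\Gamma\times[0,\sup_B\tau].
\]
\end{lem}

\begin{proof}
Let $(x_p,t_p)$ be the center of $B$ and $p_i=(x_p,t_p+ir/(2J))$. Lemma~\ref{lem:beam}, applied to $B(p_i,r^3)$, gives $F_i$ and $y_i$, with $K_0=225$. By \eqref{eq:tau}, $\tau(p_j)-\tau(p_i)\gtrsim r^2$ for $j>i$. So $\tau>\tau(p_i)$ on $\supp F_j$, and Theorem~\ref{th:lin}(b) gives $S_uF_j(y_i,\tau(p_i))=0$. Evaluate the sum at $(y_i,\tau(p_i))$, where $i$ is the first index with $\sigma_i\ne0$.
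\end{proof}

We now compare two solutions. Call a triple $(\eta,f_1,f_2)$ \emph{$(N,J)$-separated} if both $(\eta,f_j)$ lie in $\mathcal A_N$ and, with $h=f_1-f_2$, some $x_0\in\overline\Omega$ satisfies
\begin{equation}\label{eq:sep}
|h\Delta h|(x_0)\ge1/J,\qquad \tau_j(x_0,0)\le T-1/N\quad(j=1,2).
\end{equation}
Write $S_j=S_{u_j}$ and $b_j=b_{u_j}$. By Theorem~\ref{th:stab}, the first order effect of a change $\theta$ of $\eta$ on the difference of the data is
\[
\mathcal D\theta=\big(S_1(b_1\theta)-S_2(b_2\theta)\big)\big|_{\Gamma\times[0,T]}.
\]
By \eqref{eq:S}, $\|\mathcal D\theta\|_\Gamma\lesssim\|\theta\|_{H^1(Q)}$.

\begin{lem}\label{lem:key}
Let $J$ be large and let $(\eta,f_1,f_2)$ be $(N,J)$-separated. There are real $\theta_1,\dots,\theta_J$ supported in $\Omega\times(0,1/J)$ such that $\|\theta_i\|_{H^2}\le J^K$ and
\begin{equation}\label{eq:key}
\Big\|\mathcal D\sum_i\sigma_i\theta_i\Big\|_\Gamma\ge1\qquad\text{for all nonzero }\sigma\in\{-1,0,1\}^J.
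\end{equation}
\end{lem}

\begin{proof}
Put $\delta=1/J$. The functions $f_j,\Delta f_j,b_j,v_j$ are uniformly bounded and Lipschitz.

\emph{Step 1: a ball on which the speeds differ.} By \eqref{eq:sep}, both $|h(x_0)|$ and $|\Delta h(x_0)|$ are $\gtrsim\delta$. After relabelling, $|\Delta f_2(x_0)|\gtrsim\delta$. Hence $|h|\ge\delta^2$ and $|\Delta f_2|\ge\delta^2$ for $|x-x_0|\le2\delta^2$. In particular, this ball lies in $\Omega$. Integrating $\Delta f_2$ against a nonnegative bump function of radius $\delta^2$, we find $x_1$ with $|x_1-x_0|\le\delta^2$ and $|f_2(x_1)|\gtrsim\delta^6$. At $t=0$, equation \eqref{eq:main} and the definition of $v_j$ give
\[
b_2=\frac{2c^2f_2\Delta f_2}{\rho_2},\qquad v_2^{-2}-v_1^{-2}=\frac{2\eta h}{a}.
\]
Thus $|b_2|\gtrsim\delta^8$ and $|v_1-v_2|\gtrsim\delta^2$ at $(x_1,0)$. Let $r_0=\delta^9$, $p=(x_1,2r_0)$ and $B_0=B(p,r_0)\subset\Omega\times(0,\delta)$. Both arrival times have supremum less than $T$ on $B_0$. For one of the two orderings $\{i,j\}=\{1,2\}$,
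\[
\inf_{B_0}|b_2|\ge r_0,\qquad \inf_{B_0}v_i\ge\sup_{B_0}v_j+r_0.
\]

\emph{Step 2: a ball on which the arrival times differ.} Follow a $v_j$-optimal path from $p$ for the time $r_0^2$. It reaches a point $p'=(x',t')\in B(p,r_0/2)$ with $\tau_j(p')=\tau_j(p)$. Travelling from $p$ along a straight segment with speed $\inf_{B_0}v_i$, one reaches $x'$ at a time $t''$ with $t'-t''\gtrsim r_0^3$. By \eqref{eq:tau},
\[
\tau_i(p')-\tau_i(p)\ge\tau_i(x',t')-\tau_i(x',t'')\gtrsim r_0^3.
\]
Therefore $|\tau_1-\tau_2|\gtrsim r_0^3$ at $p$ or at $p'$. Let $B_1\subset B_0$ be the ball of radius $r_1=r_0^4$ about that point. Then
\[
\sup_{B_1}\tau_2<\inf_{B_1}\tau_1\qquad\text{or}\qquad\sup_{B_1}\tau_1<\inf_{B_1}\tau_2.
\]

\emph{Step 3: choice of the perturbations.} We must allow for the possibility that $b_1$ is very small. Let $\mu=r_1^{2K_0+6}$, and write $\theta=\sum\sigma_i\theta_i$. There are three cases.

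Suppose $\sup_{B_1}\tau_2<\inf_{B_1}\tau_1$. Apply Lemma~\ref{lem:train} to $u_2$ and $B_1$, and set $\theta_i=F_i/b_2$. Then $\|\theta_i\|_{H^2}\le Cr_0^{-3}r_1^{-K_0}\le r_1^{-K_0-1}$. At the point given by that lemma, $|S_2(b_2\theta)|\ge2$, while $S_1(b_1\theta)=0$ by Theorem~\ref{th:lin}(b). This gives \eqref{eq:key}.

Suppose $|b_1|\le\mu$ on $B_1$. Choose the $\theta_i$ in the same way. Then $\|\theta\|_{H^2}\le r_1^{-K_0-2}$, and interpolation gives
\[
\|S_1(b_1\theta)\|_{L^\infty}\lesssim\|b_1\theta\|_{L^2}^{1/2}\|b_1\theta\|_{H^2}^{1/2}\lesssim\mu^{1/2}r_1^{-K_0-2}=r_1.
\]
Again \eqref{eq:key} follows.

In the remaining case, $\sup_{B_1}\tau_1<\inf_{B_1}\tau_2$ and $|b_1|>\mu$ somewhere in $B_1$. Then $|b_1|\ge\mu/2$ on a ball $B_2\subset B_1$ of radius $\mu^2$. Apply Lemma~\ref{lem:train} to $u_1$ and $B_2$, and set $\theta_i=F_i/b_1$. We have $\|\theta_i\|_{H^2}\lesssim\mu^{-3-2K_0}$, and \eqref{eq:key} follows as in the first case with the indices exchanged.

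In each case the bound on $\|\theta_i\|_{H^2}$ is an absolute power of $J$.
\end{proof}

We can now fix the exponents:
\[
\kappa=(K+2)(k+6),\qquad m=12\kappa+4,\qquad \vartheta=\frac1{4\kappa}.
\]
Let $E_{N,J}$ be the set of $\eta$ for which there is an $(N,J)$-separated triple with
\begin{equation}\label{eq:bad}
\|\W_\eta(f_1)-\W_\eta(f_2)\|_\Gamma\le J^{-2\kappa}.
\end{equation}

We shall use the following compactness property. Suppose $(\eta^i,f^i)\in\mathcal A_N$ and $\eta^i\to\eta$ in $C_b^k$. Along a subsequence, $f^i$ converges weakly in $H^m$ and strongly in $H^4\subset C^2$. Likewise $u^i$ converges weakly in $H^s(Q)$ and in $C^3$ on compact subsets of $\overline Q$. The limit solves \eqref{eq:main} and gives a pair in $\mathcal A_N$, and the data and arrival times converge. In particular $E_{N,J}$ is closed, and the sets in the next proof are measurable.

\begin{prop}\label{prop:prob}
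For fixed $N$ and all large $J$, we have $\mathbb P(\eta_\omega\in E_{N,J})\le2^{-J/2}$.
\end{prop}

\begin{proof}
Set
\[
\Lambda=J^{K+2},\qquad \epsilon=\Lambda^{-k-6}=J^{-\kappa},\qquad D=(2\Lambda+1)^{n+1}\lesssim\Lambda^4.
\]

\emph{Covering the unknowns.} Consider the functions supported in $\overline\Omega$ with $\|f\|_{H^m}\le N$. Truncating their Fourier series at frequency $C\epsilon^{-2/(m-4)}=CJ^{1/6}$ causes an error of at most $\epsilon^2/4$ in $H^4$. This leaves $O(J^{1/2})$ coefficients, which we discretize. So these functions are covered by $\mathcal N$ closed subsets of $H^4$ of diameter at most $\epsilon^2$, where
\begin{equation}\label{eq:entropy}
\log\mathcal N\lesssim J^{1/2}\log J.
\end{equation}

\emph{Localizing the coefficient.} Condition on the $\omega_\nu$ with $|\nu|>\Lambda$, and let $\omega\in\R^D$ now denote the remaining variables. They are uniformly distributed on a box whose sides exceed $\epsilon$. Partition it into boxes with sides between $\epsilon$ and $2\epsilon$.

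Fix one such box $\mathsf B$ and two sets $O_1,O_2$ of the cover. Let $G$ be the set of $\omega\in\mathsf B$ for which some $(N,J)$-separated triple $(\eta_\omega,f_1,f_2)$ with $f_j\in O_j$ satisfies \eqref{eq:bad}. We claim that the Lebesgue measure of $G$ satisfies
\begin{equation}\label{eq:G}
|G|\le e^2\,2^{-J}|\mathsf B|.
\end{equation}
Summing \eqref{eq:G} over the boxes and the pairs $O_1,O_2$ bounds the probability by $e^2\mathcal N^22^{-J}$. By \eqref{eq:entropy}, this proves the proposition.

\emph{Proof of the claim.} We may assume that $G$ contains a point $\omega^*$. Fix a corresponding triple $(\eta_{\omega^*},f_1^*,f_2^*)$, and let $\mathcal D$ be its operator. For $w\in\R^D$ put $\Theta w=\zeta\sum_{|\nu|\le\Lambda}w_\nu e_\nu$. If $\omega\in G$, then
\[
\eta_\omega-\eta_{\omega^*}=\Theta(\omega-\omega^*),\qquad\|\Theta(\omega-\omega^*)\|_{C^3}\lesssim\epsilon\Lambda^7,\qquad \|f_j-f_j^*\|_{H^4}\le\epsilon^2.
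\]
Apply Theorem~\ref{th:stab} for $j=1,2$, subtract, and use \eqref{eq:bad} at both $\omega$ and $\omega^*$. We obtain
\begin{equation}\label{eq:flat}
\|\mathcal D\Theta(\omega-\omega^*)\|_\Gamma\lesssim\epsilon^2\Lambda^{14}\qquad(\omega\in G).
\end{equation}

Let $\theta_i$ be given by Lemma~\ref{lem:key} for the fixed triple. Let $w_i\in\R^D$ be the vector of its coefficients with respect to the $e_\nu$, $|\nu|\le\Lambda$. For large $J$ we have $\zeta\theta_i=\theta_i$, so $\|\theta_i-\Theta w_i\|_{H^1}\lesssim\Lambda^{-1}J^K=J^{-2}$. Hence, for every nonzero $\sigma\in\{-1,0,1\}^J$,
\begin{equation}\label{eq:w}
\Big\|\mathcal D\Theta\sum_i\sigma_iw_i\Big\|_\Gamma\ge\frac12,\qquad \Big|\sum_i\sigma_iw_i\Big|_\infty\le CJ^{K+1}\le\Lambda.
\end{equation}
Consider the $2^J$ translates
\[
G+\frac{\epsilon}{D\Lambda}\sum_i\sigma_iw_i,\qquad \sigma\in\{0,1\}^J.
\]
If two of them met, \eqref{eq:flat} and \eqref{eq:w} would give $\epsilon/(D\Lambda)\lesssim\epsilon^2\Lambda^{14}$. Then $1\lesssim\epsilon\Lambda^{19}=\Lambda^{13-k}$, which is false for large $J$. So the translates are disjoint. They all lie in the box obtained by moving each face of $\mathsf B$ outward by $\epsilon/D$. Its volume is at most $(1+2/D)^D|\mathsf B|\le e^2|\mathsf B|$, and \eqref{eq:G} follows.
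\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:prob} and the Borel--Cantelli lemma, almost surely there is for every $N$ a number $J_0$ such that $\eta\notin E_{N,J}$ for all $J\ge J_0$. Fix such an $\eta$.

Let $(\eta,f_1),(\eta,f_2)\in\mathcal A_N$, let $h=f_1-f_2$, and suppose that $\tau_j(x,0)\le T-1/N$ for $j=1,2$. If $h\Delta h(x)\ne0$, we can choose $J\ge J_0$ with $1/J\le|h\Delta h|(x)\le C/J$, because $h\Delta h$ is uniformly bounded. Then \eqref{eq:bad} must fail. Thus, with $C$ depending also on $\eta$,
\begin{equation}\label{eq:point}
|h\Delta h|(x)\le C\,\|\W_\eta(f_1)-\W_\eta(f_2)\|_\Gamma^{1/(2\kappa)}.
\end{equation}

(a) If $f_1=f_2$ on $V(f_1)$, the data agree by Theorem~\ref{th:forward}(a). Conversely, suppose the data agree. Letting $N\to\infty$ in \eqref{eq:point}, we get
\begin{equation}\label{eq:hh}
h\Delta h=0\quad\text{on the open set }V(f_1)\cap V(f_2).
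\end{equation}
Then $h$ is harmonic on this set. Indeed, near a point with $\Delta h\ne0$ it would vanish identically, which is absurd.

Suppose $\supp h$ meets $V(f_1)$. Let $t_1<T$ be the minimum of $\tau_1(\cdot,0)$ on $\supp h$, attained at $x_*$. We show that $x_*\in V(f_2)$ and that $x_*$ is a limit of points outside $\supp h$.

If $t_1=0$, then $x_*\in\Gamma\subset\partial\Omega$, and both claims are clear. If $t_1>0$, Theorem~\ref{th:forward}(a) gives $v_1=v_2$ on $\{\tau_1<t_1\}$. Let $\gamma$ be a $v_1$-optimal path from $(x_*,0)$. By \eqref{eq:tau},
\[
\tau_1(\gamma(t),t')<t_1\qquad\text{for }0\le t'<t\le t_1.
\]
Taking $t'=0$ shows that $\gamma(t)\notin\supp h$ for $t>0$. Letting $t'\to t$ shows that $v_1=v_2$ along $\gamma$. So $\gamma$ is causal for $v_2$, and $\tau_2(x_*,0)\le t_1<T$.

Thus $h$ is harmonic on a ball about $x_*$ and vanishes on an open subset of it. By analyticity it vanishes on the ball, contradicting $x_*\in\supp h$.

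(b) There is $\delta_0>0$ such that, under the hypotheses of (b), $\|\W_\eta(f_1)-\W_\eta(f_2)\|_\Gamma\le\delta_0$ implies $T_\Gamma(f_2)\le T-1/(2N)$. Otherwise the compactness property would give a pair with equal data and
\[
T_\Gamma(f_1)\le T-1/N<T-1/(2N)\le T_\Gamma(f_2),
\]
contrary to (a). For data at distance at most $\delta_0$, estimate \eqref{eq:point} with $2N$ in place of $N$ therefore holds on all of $\Omega$. Now (b) follows from $\|\nabla h\|_{L^2}^2=-\int_\Omega h\Delta h$ and Poincar\'e's inequality. For data at a larger distance, it follows from $\|h\|_{H^1}\le2N$.

Finally, each set $E_N=\bigcap_{J\ge N}E_{N,J}$ is closed. By Proposition~\ref{prop:prob}, it has probability zero for every choice of $\eta_0$ and $\varepsilon_0$, so it has empty interior. Suppose a pair with equal data violates \eqref{eq:hh}. Then, for some $N$, the triple is $(N,J)$-separated for all $J\ge N$, and so $\eta\in E_N$. The proof of (a) used only \eqref{eq:hh}. Hence (a) holds on $\mathcal E^k\setminus\bigcup_NE_N$, which is a dense $G_\delta$ set by Baire's theorem.
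\end{proof}

The coefficient can be taken infinitely smooth if the unknowns are smoother still.

\begin{cor}
Let $\eta_0\in C_b^\infty(\overline Q)\cap\mathcal E^k$, and replace the bounds in \eqref{eq:random} by $|\omega_\nu|\le\varepsilon_0\exp(-\log^2(2+|\nu|))$. Then $\eta_\omega\in C_b^\infty(\overline Q)$. Almost surely, Theorem~\ref{th:main}(a) holds for all admissible $f_1,f_2$ that belong to some Gevrey class.
\end{cor}

\begin{proof}
Add to the definition of $\mathcal A_N$ the closed conditions $|\partial^\alpha f|\le N^{|\alpha|+1}(\alpha!)^N$ for all $\alpha$. In Proposition~\ref{prop:prob} take $\epsilon=\exp(-2\log^2\Lambda)$, and replace the right-hand side of \eqref{eq:bad} by $\epsilon^2$. The proof of \eqref{eq:G} is unchanged. The Fourier coefficients of $f$ are now $O(\exp(-|\nu|^{1/N}/C))$, so $\log\mathcal N$ is bounded by a power of $\log(1/\epsilon)$ and is $o(J)$. The proposition therefore remains true. The Borel--Cantelli lemma gives \eqref{eq:hh} for pairs with equal data, and (a) follows as before.
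\end{proof}

\begin{rem}\label{rem:sharp}
The time $T_\Gamma$ cannot be lowered for any $\eta$. Let $f_0$ be admissible with solution in $X^{s+2}$, for instance $f_0=0$, and let $T<T_\Gamma(f_0)$. By Theorem~\ref{th:forward}, for every small smooth $h$ supported in the nonempty open set $\Omega\cap\{\tau(\cdot,0)>T\}$, the pressure $f_0+h$ is admissible and has the same data as $f_0$. So even local uniqueness fails, also when $\Gamma=\partial\Omega$.

Genericity cannot be omitted either. Let $n\ge2$ and $\Gamma=\{y\}$, and let $\Omega,c,d,\eta$ be invariant under a reflection that fixes $y$. Then $f$ and its mirror image have the same data for every $T$.
\end{rem}

\section{Theory of the inverse problem for arbitrary nonlinearity}\label{sec:all}

In this section $\eta\in C_b^s(\overline Q)$ is arbitrary, $\Gamma=\partial\Omega$, and $\Sigma=\partial\Omega\times(0,T)$. Let $u_0$ be a regular solution with speed $v$ and $\supp f_0\subset\overline\Omega$. The symbols $\langle\cdot,\cdot\rangle$, $\grad$, $\Hess$ and $\Box$ refer to the Lorentzian metric $g=-dt^2+v^{-2}dx^2$.

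We call $u_0$ \emph{pseudoconvex} if there is $\psi\in C^\infty(\overline Q)$ with the following properties.
\begin{enumerate}[(i)]
\item $\psi_t\le0$ and $\psi_t(\cdot,0)=0$. Moreover, $\psi(\cdot,0)>0>\psi(\cdot,T)$ on $\overline\Omega$.
\item At each point of $\overline\Omega\times[0,T]$ where $\psi\ge0$, we have $\langle\grad\psi,\grad\psi\rangle>0$, and $\Hess\psi(X,X)>0$ for all null vectors $X\ne0$ with $X\psi=0$.
\end{enumerate}
For a constant speed $v_0$ and $T>\operatorname{diam}\Omega/v_0$, one can take $\psi=|x-x_0|^2-\beta v_0^2t^2$, with $x_0\notin\overline\Omega$ close to $\partial\Omega$ and $\beta<1$ close to $1$. The same function works for all speeds that are $C^1$-close to $v_0$.

\begin{thm}\label{th:all}
Let $u_0$ be pseudoconvex. Then every regular solution $u$ with $\supp f\subset\overline\Omega$ satisfies
\[
\|f-f_0\|_{H^2(\Omega)}\le C\|u-u_0\|_{H^2(\Sigma)},
\]
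where $C$ depends on $u$ only through an upper bound for $\|u\|_{H^s(Q)}$. In particular, equal data imply $f=f_0$.
\end{thm}

Conditions (i) and (ii) persist on a slightly larger domain $\Omega'\supset\overline\Omega$. Let $\mathcal S$ be the subset of $\overline{\Omega'}\times[0,T]$ where $\psi\ge0$. Recall that $P=v^{-2}\partial_t^2-\Delta$. We need the following version of the classical Carleman estimate \cite[Chapter 28]{Hormander}, with a boundary at $t=0$. Unmarked norms are $L^2$ norms.

\begin{lem}\label{lem:carl}
Let $\varphi=e^{\mu\psi}$ with $\mu$ large, and let $\varphi_0=\varphi(\cdot,0)$. For all large $\lambda$,
\begin{equation}\label{eq:carl}
\lambda^3\|e^{\lambda\varphi}Y\|^2+\lambda\|e^{\lambda\varphi}\nabla_{x,t}Y\|^2+\|e^{\lambda\varphi_0}Y_t(\cdot,0)\|^2\le C\|e^{\lambda\varphi}PY\|^2
\end{equation}
whenever $Y\in C^2(\overline Q)$ is supported in $\mathcal S$ and $Y(\cdot,0)=0$. For $h\in H_0^2(\Omega)$,
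\begin{equation}\label{eq:ell}
\lambda^3\|e^{\lambda\varphi_0}h\|^2+\lambda\|e^{\lambda\varphi_0}\nabla h\|^2\le C\|e^{\lambda\varphi_0}\Delta h\|^2.
\end{equation}
\end{lem}

\begin{proof}
By Finsler's lemma, a quadratic form that is positive on the nonzero null vectors of another becomes positive definite after adding a suitable multiple of the latter. Together with (ii) and a partition of unity, this gives a smooth $\sigma$ such that $\Hess\psi-\sigma g>0$ on $\ker d\psi$ over $\mathcal S$. Put $X=\grad\varphi$ and $\varsigma=\mu\varphi\sigma$. Since $\Hess\varphi=\mu\varphi(\Hess\psi+\mu\,d\psi^2)$, for large $\mu$ we have on $\mathcal S$
\begin{equation}\label{eq:pos}
\Hess\varphi-\varsigma g>0,\qquad \Hess\varphi(X,X)+\varsigma\langle X,X\rangle>0.
\end{equation}
For $w=e^{\lambda\varphi}Y$ we have $e^{\lambda\varphi}\Box Y=I_1-2\lambda I_2-2\lambda\varsigma w$, where
\[
I_1=\Box w+\lambda^2\langle X,X\rangle w,\qquad I_2=Xw+(\tfrac12\Box\varphi-\varsigma)w.
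\]
Integration by parts with respect to the volume form of $g$ gives
\begin{align*}
-\int I_1I_2={}&\int(\Hess\varphi-\varsigma g)(\grad w,\grad w)\\
&+\lambda^2\int\big(\Hess\varphi(X,X)+\varsigma\langle X,X\rangle\big)w^2+O\big(\|w\|\,\|\nabla_{x,t}w\|\big).
\end{align*}
Each boundary term at $t=0$ contains a factor $w$, $Xw$ or $\varphi_t$, and all three vanish there. Now use $(I_1-2\lambda I_2)^2\ge-4\lambda I_1I_2$, the inequalities \eqref{eq:pos}, and the fact that $\Box+v^2P$ has order one. After absorbing lower order terms, we obtain the bound for the first two terms of \eqref{eq:carl}. For the third, one more integration by parts in $x$ gives
\begin{align*}
\|e^{\lambda\varphi_0}(v^{-1}Y_t)(\cdot,0)\|^2&=-\int_Q\partial_t\big[e^{2\lambda\varphi}(v^{-2}Y_t^2+|\nabla Y|^2)\big]\,dx\,dt\\
&\le C\lambda\|e^{\lambda\varphi}\nabla_{x,t}Y\|^2+C\|e^{\lambda\varphi}PY\|^2.
\end{align*}
The same computation on $\R^n$, with the Euclidean metric and $\psi(\cdot,0)$, proves \eqref{eq:ell}. There $\nabla\psi(\cdot,0)\ne0$ by (ii), and $\sigma$ can be any sufficiently negative constant.
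\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Let $h=f-f_0\in H_0^2(\Omega)$ and $z=u-u_0$. By \eqref{eq:diff} with $u^*=u_0$, the function $z$ solves \eqref{eq:lin} with $F=0$ and with the speed of $u_0$. Let $Z$ be as in \eqref{eq:Z}, and put $Y=Z_t$ and $E=|Y|+|\nabla_{x,t}Y|$. Differentiating \eqref{eq:Z} in time gives
\begin{equation}\label{eq:Y}
|PY|\le C\Big(E+\int_0^tE\,dt'+|h|+|\nabla h|\Big),\qquad Y(\cdot,0)=0.
\end{equation}
At $t=0$ we have $Y_t=az_{tt}$ and $\rho z_{tt}=c^2\Delta h-q_0h$, so
\begin{equation}\label{eq:Y0}
|\Delta h|\le C(|Y_t(\cdot,0)|+|h|).
\end{equation}
Theorem~\ref{th:lin}(a) with $r=2$ gives $\|E\|\le C\|h\|_{H^2}$.

We first estimate $Y$ outside $\Omega$, where $h=0$. Let $\mathbf n$ be a smooth compactly supported extension of the outer unit normal of $\Omega$. Multiply $PY$ by $Y_t+\varepsilon\,\mathbf n\cdot\nabla Y$ and integrate over $\R^n\setminus\Omega$. For small $\varepsilon>0$, the resulting energy density
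\[
\tfrac12\big(v^{-2}Y_t^2+|\nabla Y|^2\big)+\varepsilon v^{-2}Y_t\,\mathbf n\cdot\nabla Y
\]
is positive definite. The boundary integrand in the time derivative of the energy is
\[
-Y_t\partial_{\mathbf n}Y-\tfrac\varepsilon2\big((\partial_{\mathbf n}Y)^2+v^{-2}Y_t^2-|\nabla_{\rm tan}Y|^2\big)\le C\big(Y_t^2+|\nabla_{\rm tan}Y|^2\big).
\]
The initial energy is zero. So \eqref{eq:Y} and Gr\"onwall's inequality give
\begin{equation}\label{eq:ext}
\|E\|_{L^2((\R^n\setminus\Omega)\times(0,T))}\le C\|Y\|_{H^1(\Sigma)}\le C\|z\|_{H^2(\Sigma)}.
\end{equation}

Fix $0<\psi_1<\min_{\overline\Omega}\psi(\cdot,0)$. Put $\varphi_1=e^{\mu\psi_1}$ and $Q_1=(\Omega\times(0,T))\cap\{\psi>\psi_1\}$. Apply \eqref{eq:carl} to $\chi Y$, where $\chi$ is smooth, supported in $\mathcal S$, and equal to $1$ on $Q_1$. Since $\psi_t\le0$,
\[
\Big\|e^{\lambda\varphi}\int_0^tE\,dt'\Big\|_{L^2(Q_1)}\le T\|e^{\lambda\varphi}E\|_{L^2(Q_1)}.
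\]
So on $Q_1$ the terms of \eqref{eq:Y} that involve $E$ are absorbed for large $\lambda$. On the rest of $\Omega\times(0,T)$ we have $\varphi\le\varphi_1$, and outside $\Omega$ we use \eqref{eq:ext}. Together with \eqref{eq:Y0}, this yields
\[
\|e^{\lambda\varphi_0}\Delta h\|\le C\|e^{\lambda\varphi_0}(|h|+|\nabla h|)\|+Ce^{\lambda\varphi_1}\|h\|_{H^2}+Ce^{C\lambda}\|z\|_{H^2(\Sigma)}.
\]
The first term on the right is absorbed by \eqref{eq:ell}. The second is absorbed because $\min_{\overline\Omega}\varphi_0>\varphi_1$ and $\|h\|_{H^2}\le C\|\Delta h\|$. Fixing a large $\lambda$ completes the proof.
\end{proof}

\section{Conclusion}

For almost every nonlinearity coefficient, the data of the NDVW model determine the initial pressure exactly on the set allowed by causality. This holds for any set of detectors, down to a single point, and for large solutions in trapping media. Above the optimal time the recovery is global and conditionally H\"older stable. For every nonlinearity coefficient, full boundary data determine a pseudoconvex solution among all regular solutions, with Lipschitz stability.

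Both theorems concern regular nondegenerate solutions and smooth memory kernels, which include the exponential kernels of \cite{GDTR,GDTWR}. They do not cover $H^1$ initial pressures, shocks, or kernels that are unbounded at the origin. In Theorem~\ref{th:main}, the coefficient $\eta$ must be known exactly, $m$ is very large and $\vartheta$ is very small, so the estimate is not a practical error bound. We leave open whether full boundary data determine every regular solution when $\eta$ is constant and no convexity is assumed.

\begin{thebibliography}{99}

\bibitem{SU} P. Stefanov and G. Uhlmann. Thermoacoustic tomography with variable sound speed. \emph{Inverse Problems}, 25:075011, 2009.

\bibitem{Homan} A. Homan. Multi-wave imaging in attenuating media. \emph{Inverse Problems and Imaging}, 7:1235--1250, 2013.

\bibitem{MDR} S. Moon, A. Dey, and S. Roy. Photoacoustic tomography with time-dependent damping: Theoretical and a convolutional neural network-guided numerical inversion procedure. arXiv:2603.24610, 2026.

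\bibitem{AP} S. Acosta and B. Palacios. Thermoacoustic tomography for an integro-differential wave equation modeling attenuation. \emph{J. Differential Equations}, 264:1984--2010, 2018.

\bibitem{PR} B. Palacios and A. Rodr\'iguez. An inverse problem for the Moore--Gibson--Thompson equation: Injectivity and stability. arXiv:2610.26760, 2026.

\bibitem{CLY} C. Cavaterra, A. Lorenzi, and M. Yamamoto. A stability result via Carleman estimates for an inverse source problem related to a hyperbolic integro-differential equation. \emph{Comput. Appl. Math.}, 25:229--250, 2006.

\bibitem{LSY} P. Loreti, D. Sforza, and M. Yamamoto. Carleman estimate and application to an inverse source problem for a viscoelasticity model in anisotropic case. \emph{Inverse Problems}, 33:125014, 2017.

\bibitem{GDTR} M. Gupta, A. Dey, P. Tala, and S. Roy. Initial condition recovery in nonlinear damped viscous photoacoustic tomography using a convolutional neural network-guided gradient-free optimization framework. arXiv:2610.01015, 2026.

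\bibitem{GDTWR} M. Gupta, A. Dey, P. Tala, M. F. Wahab, and S. Roy. An adaptive entropy-weighted sequential quadratic Hamiltonian optimization framework for nonlinear viscoelastic photoacoustic tomography. arXiv:2612.38652, 2026.

\bibitem{Claret} S. Claret. An observability estimate for the wave equation and applications to the Neumann boundary controllability for semi-linear wave equations. arXiv:2409.07214, 2024.

\bibitem{LLL} Y.-H. Lin, H. Liu, and X. Liu. Determining a nonlinear hyperbolic system with unknown sources and nonlinearity. arXiv:2107.10219, 2021.

\bibitem{NK} L. H. Nguyen and M. V. Klibanov. Carleman estimates and the contraction principle for an inverse source problem for nonlinear hyperbolic equation. arXiv:2108.03500, 2021.

\bibitem{GW} L. Guo and Z. Wang. Exact boundary observability for nonautonomous quasilinear wave equations. arXiv:0907.1760, 2009.

\bibitem{DB} X. L. De\'an-Ben, A. \"Ozbek, H. L\'opez-Schier, and D. Razansky. Acoustic scattering mediated single detector optoacoustic tomography. \emph{Phys. Rev. Lett.}, 123:174301, 2019.

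\bibitem{SYC} T. Sauer, J. A. Yorke, and M. Casdagli. Embedology. \emph{J. Stat. Phys.}, 65:579--616, 1991.

\bibitem{HK} B. R. Hunt and V. Yu. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. \emph{Nonlinearity}, 12:1263--1275, 1999.

\bibitem{NV} R. Navarrete and D. Viswanath. Prevalence of delay embeddings with a fixed observation function. arXiv:1806.07529, 2018.

\bibitem{APSS} G. S. Alberti, D. Poletti, S. Sanna, and M. Santacesaria. Analytic inverse problems with finitely many random measurements. arXiv:2608.14324, 2026.

\bibitem{KLU} Y. Kurylev, M. Lassas, and G. Uhlmann. Inverse problems for Lorentzian manifolds and non-linear hyperbolic equations. \emph{Invent. Math.}, 212:781--857, 2018.

\bibitem{BK} A. L. Bukhgeim and M. V. Klibanov. Global uniqueness of a class of multidimensional inverse problems. \emph{Soviet Math. Dokl.}, 24:244--247, 1981.

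\bibitem{MacCamy} R. C. MacCamy. A model for one-dimensional, nonlinear viscoelasticity. \emph{Quart. Appl. Math.}, 35:21--33, 1977.

\bibitem{HKM} T. J. R. Hughes, T. Kato, and J. E. Marsden. Well-posed quasi-linear second-order hyperbolic systems with applications to nonlinear elastodynamics and general relativity. \emph{Arch. Rational Mech. Anal.}, 63:273--294, 1977.

\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze, and E. F. Mishchenko. \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.

\bibitem{Ralston} J. Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, pages 206--248, 1982.

\bibitem{Hormander} L. H\"ormander. \emph{The Analysis of Linear Partial Differential Operators IV}. Springer, 1985.

\end{thebibliography}

\end{document}
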